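# Minimum implementation costs for linear and digital Maxwell's demons at maximum power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg, Delvenne, Newton, and Mitter found the demon that extracts the most power from a noisily measured RC circuit, and argued that any implementation of it releases at least $2kT$ of heat per nat of transfer entropy. Information thermodynamics requires only $kT$. We compute the exact long-time cost at maximum power for demons built as classical Hamiltonian systems that touch the circuit in rapid pulses. If the response at the terminals is exactly linear for every microstate, the minimum cost per nat decreases from $2kT$ to $(\sqrt5-1)kT$ as the measurement improves. If such a demon also has a separate sensor whose relative back-action noise is at most $p$, the minimum cost diverges as $p^{-1/2}$. The excess over $kT$ pays for a record that the reaction to the control leaves inside the demon. A demon that rounds its output avoids this record, and approaches $kT$ per nat for every $p>0$.

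---

The bookkeeping of a Maxwell's demon has two sides: the work gained from the observed system, and the heat released in running the demon. The first side is governed by the transfer entropy $I_c$ [1]. For a capacitor in contact with a thermal resistor and observed through white noise, Sandberg *et al.* [2] settled it exactly. In steady state the largest power is $\dot W_{\max}=kT_{\min}\dot I_c$, where $T_{\min}$ is the lowest reachable temperature of the capacitor. The optimal demon behaves at its terminals as a resistor of temperature $T_{\rm dem}=T_{\min}/2$.

For the second side, two answers are available. In [2] it is argued that every device with this terminal behavior releases heat at a rate of at least $2kT\dot I_c$, and a non-equilibrium Landauer principle is postulated to account for the factor two. Horowitz and Sandberg [3] later identified $kT\dot I_c$ as the least cost of acquiring the measurements. Neither argument follows a complete mechanical device, in which each action on the circuit produces a reaction on the demon.

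The first contribution of this paper is the exact cost of such a device when its response is linear. We model the demon, including its heat baths, as a driven classical Hamiltonian system in pulsed contact with the circuit. For linear demons that approach maximum power over long times, the minimum is

$$
\dot W_{\rm impl}=\frac{4}{1+\sqrt{5-4/\gamma}}\;kT\dot I_c ,\qquad \gamma=\sqrt{1+\sigma}, \tag{1}
$$

where $\sigma$ is the measurement quality defined in [2]. The prefactor lies strictly between $\sqrt5-1$ and $2$. The lower bound allows any causal time-varying linear feedback law, and any internal mechanism that produces it exactly.

Our second contribution concerns the common idealization of a sensor that does not disturb the system. Suppose that the sensor of a linear demon only injects noise, with at most $p\le 1/4$ times the intensity of the optimal demon's current noise. The minimum then becomes

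$$
\dot W_{\rm impl}=\frac{kT}{2\tau}\left(\sqrt{(\gamma-2)^2+\sigma/p}-\gamma\right), \tag{2}
$$

where $\tau=RC$. This equals Eq. (1) at $p=1/4$ and diverges as $p\to0$. In contrast, we construct a digital demon whose cost approaches $kT\dot I_c$ for every $p>0$. The penalty for linearity is therefore unbounded.

The costs of feedback have been examined from several other directions. Entropy pumping and information flow give lower bounds [3–6], which for the optimal demon reduce to $kT\dot I_c$ [3,6]. Our bounds are larger because they use the symplectic structure of the dynamics, in addition to the conservation of phase-space volume. Ehrich, Still, and Sivak [7] reach the information bound with an overdamped controller whose mobility can be switched at no cost. Here every such operation must be produced by the Hamiltonian and paid for. Trade-offs between imprecision and back-action are known for quantum [8] and classical [9] meters, whereas Eq. (2) gives the heat needed for a prescribed pair of them in a closed loop. Advantages of non-Gaussian operations are known in the cooling of bosonic modes [10,11]. We have not found Eqs. (1) and (2) as minimum costs in this literature. The value (1) does coincide with $kT$ times the transmission-line information rate of [2], which is there considered unattainable.

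Sections I and II define the circuit and the demons. Section III identifies the reaction record and states the minimum cost theorem. Section IV constructs demons that attain it, and shows that the factor two of [2] is exact for reciprocal passive networks. Section V discusses the scope of the results. The lower bounds are proved in Appendices A and C, and an entropy rate is computed in Appendix B.

## I. System model

We use units in which $R=C=k=T=1$. The voltage $v$ and the flux $\phi$ of the capacitor obey

$$
dv=-v\,ds+dq+\sqrt2\,dB,\qquad d\phi=v\,ds,\qquad 0\le s\le t . \tag{3}
$$

Here $B$ is a Brownian motion, $q$ is the charge injected by the demon, and the initial values of $v$ and $\phi$ are independent standard Gaussians. By the first law, the mean extracted work is

$$
W=\int_0^t\bigl(1-\langle v^2\rangle\bigr)ds+\tfrac12\bigl(1-\langle v(t)^2\rangle\bigr). \tag{4}
$$

The measurement is $v$ plus white noise of intensity $V=2/\sigma$. We write

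$$
g=\gamma-1,\qquad \theta=\frac{2}{\gamma+1},
$$

so that $gV=\theta$, $\;2+g\theta=2\gamma\theta$, and $2g/\theta=\sigma$. The steady-state results of [2] read

$$
T_{\min}=\theta,\qquad \dot W_{\max}=1-\theta,\qquad \dot I_c=g/2 .
$$

The optimal current is $-g$ times the measurement, that is, $-gv_*+\xi_*$ with $\xi_*=-g\sqrt V\,\dot B_{\rm meas}$ a white noise of intensity $g\theta$. The resulting stationary voltage satisfies

$$
\dot v_*=-\gamma v_*+\sqrt2\,\dot B+\xi_*,\qquad \langle v_*^2\rangle=\theta . \tag{5}
$$

## II. Demon model and implementation cost

An *apparatus* has a phase point $z\in\mathbb R^{2d}$, with $d$ arbitrary, and an energy $H_0(z)$ bounded below. It starts in the Gibbs state $\propto e^{-H_0}$, assumed to have finite mean energy, independently of the circuit. Its memories and heat baths are all part of $z$.

The apparatus has two leads, S and A, and acts at the times $t_j=j\delta$, $j=0,\dots,N$, where $t=N\delta$. At time $t_j$ the point $z$ follows the complete flow of a prescribed smooth Hamiltonian $h_j(z,\phi^{\rm S}_j,\phi^{\rm A}_j,u)$, $0\le u\le1$. The pulse is instantaneous for the circuit, so the fluxes stay fixed, and the leads deliver the charges

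$$
q_j^{\rm S}=-\int_0^1\frac{\partial h_j}{\partial\phi_j^{\rm S}}\,du,\qquad q_j^{\rm A}=-\int_0^1\frac{\partial h_j}{\partial\phi_j^{\rm A}}\,du .
$$

Internal evolution between contacts can be included in the pulses. In operation both leads are joined to the capacitor. Then $\phi^{\rm S}_j=\phi^{\rm A}_j=\phi_j\equiv\phi(t_j)$, and $v$ jumps by $q_j=q_j^{\rm S}+q_j^{\rm A}$. Charges are assumed to have finite second moments.

If $z'$ is the final phase point, the *implementation cost* is

$$
W_{\rm impl}=\langle H_0(z')-H_0(z)\rangle . \tag{6}
$$

This is the heat released when the apparatus returns to equilibrium. As in [2], the external source supplies $W_{\rm impl}-W$.

Let $\Delta_j=(D\phi)_j=\phi_j-\phi_{j-1}$. We distinguish three properties.

* The apparatus is a **demon** if, with the leads joined, $q_j$ is a function of the readings $y_l=\Delta_l+n_l$, $1\le l\le j$, and of a random seed. The errors $n_l(z)$ are independent centered Gaussians of variance $V\delta$, and the seed is a function of $z$ independent of them. This is the sampled form of the measurement model in [2].

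* A demon is **linear** if, for every $z$ and every sequence of joined fluxes,
$$
q=-K\bigl(D\phi+n(z)\bigr)+\xi^\circ(z), \tag{7}
$$
where $K$ is a deterministic causal matrix and $\xi^\circ$ is independent of $n$. The Hamiltonians need not be quadratic.

* A demon has **back-action at most $p$** if, with the leads driven separately, $q^{\rm A}$ does not depend on $\phi^{\rm A}$, and $q^{\rm S}=\eta(z)$ depends on no flux and satisfies $\langle\eta\eta^T\rangle\preceq p\,g\theta\delta\,I$. Thus A is a controlled current source and S is a voltmeter that injects only noise.

A *maximum power sequence* is a sequence of demons with $t\to\infty$, $\delta\to0$, and $W/t\to\dot W_{\max}$. The *minimum cost* of a class of demons is the infimum of $\liminf W_{\rm impl}/t$ over such sequences in the class.

## III. The reaction record and minimum cost theorem

Regard $z'$ and the charges as functions of $z$ and of freely chosen fluxes. For fixed fluxes the map $z\mapsto z'$ is a diffeomorphism, so $z'$ may replace $z$ as an independent variable. Let $\alpha,\beta$ label the contacts, with the leads either separate or joined. We need the following relation of Maxwell type, which is a standard property of canonical transformations.

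**Proposition 1.** *For every apparatus,*

$$
\left(\frac{\partial q_\alpha}{\partial\phi_\beta}\right)_{z'}=\left(\frac{\partial q_\beta}{\partial\phi_\alpha}\right)_{z}. \tag{8}
$$

*Consequently, for a linear demon, $q+(KD)^T\phi$ is a function of $z'$ alone. For a demon with back-action at most $p$, $q^{\rm A}$ is a function of $z'$ alone.*

**Proof.** Give each $\phi_\alpha$ a conjugate momentum $Q_\alpha$. The pulses generate a canonical map $(z,\phi,Q)\mapsto(z',\phi,Q')$ with $Q'=Q+q$. Since $\{Q_\alpha,Q_\beta\}=\{Q'_\alpha,Q'_\beta\}=0$,

$$
\{q_\alpha,Q'_\beta\}=-\{Q_\alpha,Q'_\beta\}=\{q_\beta,Q_\alpha\},
$$

which is Eq. (8). For a linear demon this gives $(\partial q/\partial\phi)_{z'}=-(KD)^T$. If no charge depends on $\phi^{\rm A}$ at fixed $z$, then $q^{\rm A}$ depends on no flux at fixed $z'$. ∎

To see what is stored, take $q_j=-g\Delta_j+\xi_j$. The stored quantity is then $\xi_j-g(\Delta_j+\Delta_{j+1})$, whose continuous-time counterpart is

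$$
\zeta_*=\xi_*-2gv_* .
$$

The voltage enters once through the measurement and once through the reaction. By Eq. (5), the spectral density of $\zeta_*/\sqrt{g\theta}$ is

$$
S_\zeta(\omega)=1+\frac{4g\gamma}{\omega^2+\gamma^2}. \tag{9}
$$

Its entropy rate exceeds that of the unit white noise $\xi_*/\sqrt{g\theta}$ by

$$
\int_0^\infty\ln S_\zeta\,\frac{d\omega}{2\pi}=\frac12\Bigl(\sqrt{5\gamma^2-4\gamma}-\gamma\Bigr),
$$

which is Eq. (1). A separate sensor forces the demon to store $q^{\rm A}$ as well. The difference of the two records is $\eta_j-g\Delta_{j+1}$, a copy of the voltage that becomes sharper as the back-action decreases. The theorem states that no linear feedback law approaching maximum power escapes the cost of these records.

**Theorem 1 (minimum cost).** *Let $\sigma>0$, $p>0$, and*

$$
\Gamma_p=\sqrt{(\gamma-2)^2+\sigma/\min(p,\tfrac14)} .
$$

*In the model of Secs. I and II:*

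*(a) The minimum cost of linear demons is $(\Gamma_{1/4}-\gamma)/2$, which is Eq. (1).*

*(b) The minimum cost of linear demons with back-action at most $p$ is $(\Gamma_p-\gamma)/2$.*

*(c) The minimum cost of all demons is $\dot I_c$. It is unchanged if the back-action is required to be at most $p$.*

The lower bounds in (a) and (b) are proved in Appendix A. The lower bound in (c) is the entropy pumping inequality [3–5], which Appendix C verifies for the present model. The matching constructions follow.

## IV. Physical implementations

### A. A mechanical tape

Take canonical pairs $(X_j,P_j)$, $j=1,\dots,N+1$, and put $P_0=0$. At time $t_j$, first apply the sensor Hamiltonian $\phi^{\rm S}_j(P_j-P_{j+1})$. It delivers the charge $\eta_j=P_{j+1}-P_j$, adds $\phi_j$ to $X_j$, and subtracts $\phi_j$ from $X_{j+1}$. For $j\ge1$, the pointer of cell $j$ now reads $X_j+\Delta_j$.

For $j\ge1$, next apply the actuator Hamiltonian $g\phi_j^{\rm A}\chi(X_j)$, where $\chi$ is a smooth function. In terms of initial values, the outcome for $1\le j\le N$ is

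$$
\begin{aligned}
q_j&=\eta_j-g\chi(X_j+\Delta_j),\\
X_j'&=X_j+\Delta_j,\\
P_j'&=P_j-g\phi_j\,\chi'(X_j+\Delta_j).
\end{aligned} \tag{10}
$$

The last line is the reaction. It is proportional to the slope of $\chi$.

### B. The linear demon

Let $\chi(y)=y$ and $p<1/4$. For $1\le j\le N$, define

$$
\xi_j=\eta_j-gX_j,\qquad \eta_j^\perp=\eta_j-2p\xi_j .
$$

Together with $\eta_0$ and $X_{N+1}$, these are linear coordinates on the tape. Choose a quadratic $H_0$ that makes them independent centered Gaussians with

$$
\langle\xi_j^2\rangle=g\theta\delta,\quad \langle(\eta_j^\perp)^2\rangle=p(1-4p)g\theta\delta,\quad\langle\eta_0^2\rangle=pg\theta\delta,\quad\langle X_{N+1}^2\rangle=1 .
$$

Then $q_j=-g(\Delta_j+n_j)$ for $j\geq 1$, where $n_j=-\xi_j/g$ has variance $V\delta$. Also $\langle\eta\eta^T\rangle=pg\theta\delta I$. This is a linear demon with back-action at most $p$.

Let $\Sigma$ and $\Sigma'$ be the initial and final covariances of the tape. Appendix B shows that, as $N\to\infty$ and then $\delta\to0$,

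$$
\frac Wt\to1-\theta,\qquad \limsup\frac1{2t}\ln\frac{\det\Sigma'}{\det\Sigma}\le\frac{\Gamma_p-\gamma}{2}. \tag{11}
$$

We erase the tape by a ladder of swaps, as in [11,12]. Add $J$ registers of the same dimension, with quadratic energies whose Gibbs covariances are $\Sigma_l=\Sigma'+(l/J)(\Sigma-\Sigma')$, $l=1,\dots,J$. At the end of the last pulse, swap the tape with each register in turn. Swaps are linear canonical maps and are generated by quadratic Hamiltonians. The tape ends with covariance $\Sigma$ and register $l$ with $\Sigma_{l-1}$, so

$$
W_{\rm impl}=\frac12\sum_{l=1}^J{\rm Tr}\bigl[\Sigma_l^{-1}(\Sigma_{l-1}-\Sigma_l)\bigr]\longrightarrow\frac12\ln\frac{\det\Sigma'}{\det\Sigma}\quad(J\to\infty).
$$

A diagonal sequence attains the value in Theorem 1(b) for $p<1/4$. Letting $p\uparrow1/4$ gives the value in (a) and the remaining cases of (b).

### C. The digital demon

Now let $\chi$ be a smooth nondecreasing staircase with steps of size $\epsilon=\delta^2$, so that $\chi(0)=0$ and $\chi(y+\epsilon)=\chi(y)+\epsilon$. Its slope is at most $2/\kappa$ and vanishes outside a fraction $\kappa$ of each period. Take

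$$
H_0=\sum_{j=1}^{N}\frac{X_j^2}{2V\delta}+\frac{X_{N+1}^2}{2V'}+\sum_{j=1}^{N+1}\Bigl(1+\frac{P_j^2}{\epsilon^2}\Bigr)^{1/4}.
$$

This is a demon with $n_j=X_j$ and seed $P$. The momenta are independent and centered, with variance $O(\epsilon^2)$. Hence the back-action is at most any given $p>0$ once $\delta$ is small.

Since $|\chi(y)-y|\le\epsilon$, each charge differs from $-g(\Delta_j+X_j)$ by $O(\epsilon)$ in root mean square. By the stable recursion (B1), the voltage differs from that under linear feedback by $O(\epsilon/\delta)$, uniformly in $\kappa$ and $N$. Thus $t^{-1}\int\langle v^2\rangle ds\to\theta$ and $W/t\to1-\theta$, as $N\to\infty$ and then $\delta\to0$.

The variable $X_j$ is independent of $(\phi_j,\Delta_j)$. The first $N$ pointers therefore gain the energy

$$
\sum_{j=1}^N\frac{\langle\Delta_j^2\rangle}{2V\delta}\le\frac1{2V}\int_0^t\langle v^2\rangle\,ds=\bigl(\dot I_c+o(1)\bigr)t .
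$$

The last pointer gains $\langle\phi_N^2\rangle/2V'$, which vanishes as $V'\to\infty$.

A momentum kick of size $x$ raises $H_0$ by at most $|x/\epsilon|^{1/2}$. For fixed $N$ and $\delta$, and conditionally on $(\phi_j,\Delta_j)$, the slope in Eq. (10) is nonzero with probability $O(\kappa)$. The mean energy gained by the momenta is therefore $O(\kappa\cdot\kappa^{-1/2})$, which vanishes as $\kappa\to0$. A diagonal sequence attains the value in Theorem 1(c).

### D. Passive networks and the factor two

Equation (1) also holds for time-invariant hardware, with the accounting of [2]. Consider a finite lossless linear network terminated by resistors at temperatures $T_j>0$. At its port it must have exactly the resistance $1/g$ and the noise temperature $T_{\rm dem}=\theta/2$. Reversible machines maintain the temperatures. If resistor $j$ absorbs net heat with spectral density $\dot Q_j(f)$, where $f=\omega/2\pi$, the cost is $\int_0^\infty\sum_j\dot Q_j(f)/T_j\,df$.

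**Proposition 2.** *The infimum of this cost over all such networks is given by Eq. (1). Over reciprocal networks it is $2kT\dot I_c$.*

**Proof.** The RC circuit absorbs a fraction $A=4g/(\omega^2+\gamma^2)$ of the power incident on it, and adds its own thermal emission. The wave entering the network thus has temperature

$$
\Theta(f)=(1-A)T_{\rm dem}+A=T_{\rm dem}S_\zeta .
$$

*Lower bound.* Fix $f$, and let $a$ and $b$ be the waves emitted and absorbed by the internal resistors. The scattering matrix is unitary and has no reflection at the port. In suitable unitary coordinates, therefore, $a=(a_0,a_\perp)$ and $b=(b_0,a_\perp)$, where $a_0$ leaves the port and $b_0$ enters it. Writing $\Sigma_a$ and $\Sigma_b$ for the covariances in the resistor basis,

$$
\sum_j\frac{\dot Q_j}{T_j}={\rm Tr}(\Sigma_a^{-1}\Sigma_b-I)\ge\ln\frac{\det\Sigma_b}{\det\Sigma_a}=\ln\Bigl(1-A+\frac{A}{{\rm Var}(a_0|a_\perp)}\Bigr)\ge\ln S_\zeta .
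$$

The last step uses ${\rm Var}(a_0|a_\perp)\le T_{\rm dem}$. Integration gives Eq. (1).

*Construction.* We use the idea of reversible absorption by circulators, due to Ries [13]. Let $\rho^J=\Theta(0)/T_{\rm dem}$ and $T_l=\Theta(0)\rho^{-l}$. A circulator sends the entering wave through stages $1,\dots,J$. Stage $l<J$ is a resistor at $T_l$ behind a lossless Butterworth filter with power transmission $1/(1+(f/f_l)^{2m})$, where $\Theta(f_l)=T_l$. Stage $J$ is a matched resistor at $T_{\rm dem}$, whose emission leaves the port. The terminal conditions hold exactly.

As $m\to\infty$, the wave after stage $l$ has temperature $\Theta_l=\min(\Theta,T_l)$. The heat spectra are bounded by a constant times $1/(1+f^2)$, uniformly in $m$, so their integrals converge. Stage $l$ contributes

$$
\frac{\Theta_{l-1}-\Theta_l}{T_l}\le\rho\ln\frac{\Theta_{l-1}}{\Theta_l}.
$$

The sum is at most $\rho\ln S_\zeta$, and $\rho\to1$ as $J\to\infty$.

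*Reciprocal networks.* Label the resistor of the RC circuit by $0$. The power transmissions $G_{ij}$ between resistors are symmetric, so

$$
\sum_{j\ge1}\frac{\dot Q_j}{T_j}=\sum_{j\ge1}G_{0j}\Bigl(\frac1{T_j}-1\Bigr)+\sum_{1\le i<j}G_{ij}\frac{(T_i-T_j)^2}{T_iT_j}.
$$

The terminal conditions give $\sum_{j\ge1}G_{0j}=A$ and $\sum_{j\ge1}G_{0j}T_j=AT_{\rm dem}$. By Jensen's inequality the right side is at least $A(1/T_{\rm dem}-1)$, whose integral is $g=2\dot I_c$. A single resistor attains this value. ∎

The argument in [2] assigns the entropy rate $\dot W/T_{\rm dem}$ to every device that looks like a bath at $T_{\rm dem}$. Proposition 2 confirms this lower bound under reciprocity. Without reciprocity, a finite linear network violates both that bound and the erasure principle postulated from it.

## V. Discussion

For the RC circuit at maximum power, the cost depends on how the demon is built:

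| Implementation | Minimum cost in units of $kT\dot I_c$ |
|---|---|
| Reciprocal passive network | $2$ |
| Any passive network, or any linear demon | $4/(1+\sqrt{5-4/\gamma})$ |
| Linear demon with back-action at most $p$ | $(\Gamma_p-\gamma)/(\gamma-1)$ |
| Any demon, for any $p>0$ | $1$ |

For $\sigma=3$ and $p=10^{-4}$, these numbers are $2$, about $1.46$, about $171$, and $1$. The power and the transfer entropy are the same in all four cases.

The linear and digital demons deliver nearly the same charges. They differ in the derivative of those charges with respect to the input, and by Proposition 1 this derivative determines what the apparatus must remember. Exact linearity for each microstate is therefore an essential hypothesis. The lower bounds do not apply to devices that are linear only on average. Nor do they apply to Langevin models in which switches or changes of mobility are supplied for free, as in [7].

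Our constructions place no limit on the clock rate, the number of degrees of freedom, or the steepness of the staircase. We have not determined the cost under such limits, at powers below the maximum, or for quantum demons.

## Appendix A: Lower bound for linear demons

Fix a maximum power sequence of linear demons. The notation $o(t)$ refers to this sequence, and constants $C$ do not depend on the member of the sequence. Define

$$
\tilde B(s)=B(s)-\sqrt2\int_0^sv\,ds',\qquad w(e)=\int e\,d\tilde B,\qquad \zeta(a)=\int a\,(dq-gv\,ds).
$$

The process $\tilde B$ is the noise returned to the resistor. We first show that an apparatus able to estimate $\tilde B$ must have consumed work. We then show that the reaction record provides such estimates.

### 1. A fluctuation relation

The first step adapts the standard time-reversal argument for dissipation [14].

**Lemma 1.** *Let $e_\alpha$ be finitely many piecewise smooth orthonormal functions on $[0,t]$. Let $r_\alpha$ be square-integrable functions of $z'$, and let $c_\alpha>0$. With $w_\alpha=w(e_\alpha)$,*

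$$
W_{\rm impl}-W\ge\frac12\sum_\alpha\Bigl[\langle w_\alpha^2\rangle-\ln c_\alpha-\frac{\langle(w_\alpha-r_\alpha)^2\rangle}{c_\alpha}\Bigr]-\frac12\ln\langle\phi(t)^2\rangle . \tag{A1}
$$

**Proof.** Let $\mathcal E(s)$ be the sum of the jumps of $H_0(z)+v^2/2$ up to time $s$. Then $\langle\mathcal E(t)\rangle=W_{\rm impl}-W$. Replace the law of $\phi(0)$ by Lebesgue measure, and weight each history by $e^{-\mathcal E(s)}$. We claim that under this measure the state $(z,v,\phi)$ at time $s$ and the path $\tilde B|_{[0,s]}$ have the product law

$$
\text{Gibbs}\otimes\mathcal N(0,1)\otimes\text{Lebesgue}\otimes\text{Wiener}.
$$

A pulse is a volume-preserving bijection of $(z,v,\phi)$, and the weight converts the old Boltzmann factor into the new one. It therefore preserves the claim.

Between pulses, $v$ is a stationary Ornstein–Uhlenbeck process under the weighted measure, and $\sqrt2\,d\tilde B=dv-v\,ds$. Up to sign, these are the increments that drive the time-reversed process. By reversibility, they are Brownian and independent of the final value of $v$. The flux is only translated, which preserves its Lebesgue factor. The claim follows by induction.

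Let $p_0$ and $p_1$ be centered Gaussian densities of variances $1$ and $\langle\phi(t)^2\rangle$, and put

$$
F=\frac{p_1(\phi(t))}{p_0(\phi(0))}\prod_\alpha c_\alpha^{-1/2}\exp\Bigl[\frac{w_\alpha^2}{2}-\frac{(w_\alpha-r_\alpha)^2}{2c_\alpha}\Bigr].
$$

Under the weighted measure, the $w_\alpha$ are independent standard Gaussians, independent of $z'$. Hence $\langle Fe^{-\mathcal E(t)}\rangle=1$ in the original ensemble. Jensen's inequality gives $\langle\mathcal E(t)\rangle\ge\langle\ln F\rangle$, which is Eq. (A1). ∎

### 2. Consequences of maximum power

Enlarge the probability space so that $B$ and $B_{\rm meas}$ are independent two-sided Brownian motions with $n_j=\sqrt V[B_{\rm meas}(t_j)-B_{\rm meas}(t_{j-1})]$. Let $v_*$ be the stationary solution of Eq. (5). Realize the initial voltage as $v_*(0)+\hat v_0$, where $\hat v_0$ is an independent Gaussian of variance $1-\theta$. This can be done with $z$ independent of $B$, and with $\xi^\circ$ independent of $(B,B_{\rm meas},\hat v_0)$.

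Put $\hat v=v-v_*$ and $d\nu=v_*ds+\sqrt V\,dB_{\rm meas}$, with $\nu(0)=0$. Then

$$
d\hat v=-\hat v\,ds+dq+g\,d\nu,\qquad y_j=\int_{t_{j-1}}^{t_j}(\hat v\,ds+d\nu).
$$

Thus $\hat v(s)$ is a function of $\hat v_0$, $\xi^\circ$, and $\nu|_{[0,s]}$.

The covariance $c(s)=\langle v_*(s)\nu(s)\rangle$ satisfies $\dot c=-\gamma c+\theta-gV=-\gamma c$, so it vanishes. For $s'<s$ we also have $\langle v_*(s)\nu(s')\rangle=e^{-\gamma(s-s')}c(s')=0$. Hence $v_*(s)$ is independent of $\hat v(s)$, which is the usual orthogonality of the Kalman–Bucy error. Equation (4) now gives

$$
\int_0^t\langle\hat v^2\rangle\,ds\le(1-\theta)\bigl(t+\tfrac12\bigr)-W=o(t). \tag{A2}
$$

In particular, $\int_0^t\langle v^2\rangle ds\le Ct$ and $\langle\phi(t)^2\rangle\le Ct^2$.

For $\psi\in L^2[0,t]$, let $u=\mathcal Q\psi$ be the closed-loop response of the voltage to a deterministic signal $\psi$ added to the measurement. Explicitly, $u$ starts from zero and

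$$
du=-u\,ds+d\pi,\qquad \pi=-KD\mathsf a,\qquad \mathsf a(s)=\int_0^s(u+\psi)\,ds', \tag{A3}
$$

where $d\pi$ places the charge $\pi_j$ at $t_j$. Let $\mathcal Q_*$ be the corresponding response of the optimal demon, defined by $\dot u=-u-g(u+\psi)$.

The process $\hat v$ is the sum of $\sqrt V(\mathcal Q-\mathcal Q_*)\dot B_{\rm meas}$ and a term independent of $B_{\rm meas}|_{[0,t]}$. Equation (A2) therefore bounds the Hilbert–Schmidt norm:

$$
\|\mathcal Q-\mathcal Q_*\|_{\rm HS}^2=o(t). \tag{A4}
$$

### 3. Reading the record

Equation (A4) controls the closed loop, while Proposition 1 involves $K$ itself. The next lemma connects them.

**Lemma 2.** *Fix $L>0$ and a smooth compactly supported function $a$. Let $a_l(s)=a(s-lL)$, for those integers $l$ whose translate is supported in $(0,t)$. There are functions $r_l$ of $z'$ with*

$$
\sum_l\bigl\langle(r_l-\zeta(a_l))^2\bigr\rangle=o(t).
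$$

**Proof.** Let $u_l$ solve $\dot u_l=-u_l-g\dot a_l$ with $u_l(0)=0$, and put $\psi_l=\dot a_l-u_l$. Then $u_l=\mathcal Q_*\psi_l$. The $\psi_l$ are restrictions of translates of one exponentially decaying function, so their Gram matrix has bounded norm. By Eq. (A4), the deterministic functions $d_l=(\mathcal Q-\mathcal Q_*)\psi_l$ satisfy

$$
\sum_l\|d_l\|^2=o(t).
$$

With $\psi=\psi_l$ in Eq. (A3), we have $\mathsf a(s)=a_l(s)+\int_0^sd_l$ and $d\pi=-g\dot a_l\,ds+d(d_l)+d_l\,ds$. By Proposition 1,

$$
\rho_l=\sum_j\mathsf a(t_j)\bigl(q+(KD)^T\phi\bigr)_j=\int\mathsf a\,dq-\int\phi\,d\pi
$$

is a function of $z'$. Integration by parts gives

$$
\rho_l=\zeta(a_l)+\int_0^td_l(s)\bigl[q(t)-q(s)+v(s)-\phi(s)\bigr]ds-\phi(t)\,d_l(t),
$$

where $q(s)$ is the cumulative charge. By Eq. (3), the bracket is $\sqrt2\,\tilde B(s)$ plus a random variable that does not depend on $s$. In vector form,

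$$
\rho=\zeta+\sqrt2\,\mathcal D\tilde B+x .
$$

Here $(\mathcal Df)_l=\int d_lf\,ds$, so $\|\mathcal D\|^2_{\rm HS}=o(t)$. The vector $x$ lies in the deterministic span of $(\int d_l)_l$ and $(d_l(t))_l$.

Fix $\Lambda\ge1$ and divide $[0,t]$ into consecutive intervals of length $\Lambda$, the last possibly shorter. Let $\bar B$ be the step function that agrees with $\tilde B$ at their left endpoints. Since $\int\langle v^2\rangle ds\le Ct$, we have $\langle\|\tilde B-\bar B\|^2\rangle\le C\Lambda^2t$.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by:

* the two deterministic vectors above;
* the images under $\mathcal D$ of all step functions on these intervals;
* the left singular vectors of $\mathcal D$ with singular value above $\Lambda^{-2}$.

The kernel has dimension at most $t/\Lambda+3+\Lambda^4o(t)$, and $\|\Pi\mathcal D\|\le\Lambda^{-2}$. The vector $r=\Pi\rho$ is a function of $z'$, and

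$$
r-\zeta=-(I-\Pi)\zeta+\sqrt2\,\Pi\mathcal D(\tilde B-\bar B).
$$

The second term has mean square at most $Ct/\Lambda^2$. For the first, write $\zeta_*(a)=\int a\zeta_*\,ds$ and note that

$$
\zeta(a_l)-\zeta_*(a_l)=\int\bigl[(1-g)a_l-\dot a_l\bigr]\hat v\,ds . \tag{A5}
$$

These differences have total mean square $o(t)$ by Eq. (A2). The covariance matrix of the $\zeta_*(a_l)$ has bounded norm by Eq. (9). Hence $\langle|r-\zeta|^2\rangle\le Ct/\Lambda+o(t)$ for each fixed $\Lambda$. Let $\Lambda\to\infty$ sufficiently slowly. ∎

### 4. Estimating the returned noise

For the optimal demon, the returned noise is $w_*=\dot B-\sqrt2\,v_*$. Its spectral density satisfies

$$
S_w=1-\frac{4\gamma(1-\theta)}{\omega^2+\gamma^2},\qquad\int_0^\infty(S_w-1)\frac{d\omega}{2\pi}=-(1-\theta). \tag{A6}
$$

Put $\Gamma=\Gamma_{1/4}$ in case (a) and $\Gamma=\Gamma_p$ in case (b). In case (b) we may assume $p<1/4$, since otherwise (a) applies. Define

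$$
S_e=\frac{\omega^2+\gamma^2}{\omega^2+\Gamma^2}.
$$

We choose two bounded real filters $F_1,F_2$, which need not be causal.

In case (a), let $F_2=0$ and let $F_1$ be the Wiener filter estimating $w_*$ from $\zeta_*$. The transfer matrix from the unit white noises $(\dot B,\xi_*/\sqrt{g\theta})$ to $(w_*,\zeta_*/\sqrt{g\theta})$ has determinant $1-2\gamma/(\mathrm i\omega+\gamma)$, of modulus one. The error $w_*-F_1\zeta_*$ therefore has spectral density $1/S_\zeta=S_e$.

In case (b), Eq. (5) gives $\zeta_*=\mathsf m\,v_*-\sqrt2\,\dot B$, where $\mathsf m=\mathrm i\omega+2-\gamma$. Note that $|\mathsf m|^2+\sigma/p=\omega^2+\Gamma^2$. Choose

$$
1+\sqrt2F_1=-\frac{\overline{\mathsf m}\,(\gamma-\mathrm i\omega)}{\omega^2+\Gamma^2},\qquad F_2=\frac{\sigma(\gamma-\mathrm i\omega)}{\sqrt2\,gp\,(\omega^2+\Gamma^2)} .
$$

Substitution gives

$$
w_*-F_1\zeta_*+gF_2v_*=(1+\sqrt2F_1)\dot B,\qquad |1+\sqrt2F_1|^2+pg\theta|F_2|^2=S_e . \tag{A7}
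$$

Now fix $L$, $M$, and $\varepsilon>0$. For $1\le m\le M$, let $e_m(s)=\sqrt{2/L}\,\sin(\pi ms/L)$ on $[0,L]$, and zero elsewhere. Put

$$
c_m=\int_{\mathbb R}|\hat e_m|^2S_e\frac{d\omega}{2\pi},\qquad s_m=\int_{\mathbb R}|\hat e_m|^2S_w\frac{d\omega}{2\pi}.
$$

Take smooth compactly supported $a_m$ and $b_m$ close in $L^2$ to $F_1^\dagger e_m$ and $F_2^\dagger e_m$, with $b_m=0$ in case (a). A second index $l$ denotes translation by $lL$. We keep the $t/L-O(1)$ values of $l$ for which all supports lie in $(0,t)$.

Write $\eta(b)=\sum_jb(t_j)\eta_j$, omitting this term in case (a). It is a function of $z$, hence independent of $B$. Its mean square is at most $pg\theta\,\delta\sum_jb(t_j)^2$, which tends to $pg\theta\|b\|^2$. With sufficiently good approximations, the choice of filters therefore gives, eventually and uniformly in $l$,

$$
\Bigl\langle\Bigl(w_*(e_{ml})-\zeta_*(a_{ml})+g\!\int b_{ml}v_*\,ds-\eta(b_{ml})\Bigr)^2\Bigr\rangle\le c_m+\varepsilon . \tag{A8}
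$$

The apparatus can form these estimates, because

$$
\zeta(a)-g\int bv\,ds+\eta(b)=\zeta(a+b)-\sum_jb(t_j)q_j^{\rm A}.
$$

Lemma 2 approximates the first term on the right by a function of $z'$. The second is a function of $z'$ by Proposition 1. By Eqs. (A2) and (A5), replacing starred by unstarred quantities causes errors of total mean square $o(t)$. We obtain functions $r_{ml}$ of $z'$ with

$$
\sum_l\langle(w(e_{ml})-r_{ml})^2\rangle\le(c_m+\varepsilon)\frac tL+o(t),\qquad\sum_l\langle w(e_{ml})^2\rangle=s_m\frac tL+o(t).
$$

The $e_{ml}$ are orthonormal. Lemma 1, followed by $\varepsilon\to0$, yields

$$
\liminf\frac{W_{\rm impl}-W}{t}\ge\frac1{2L}\sum_{m=1}^M\bigl(s_m-1-\ln c_m\bigr).
$$

Set $M=\lfloor\Omega L/\pi\rfloor$ and let $L\to\infty$. When $\pi m/L\to\omega>0$, the probability measure $|\hat e_m|^2d\omega/2\pi$ concentrates at $\pm\omega$. Thus $s_m\to S_w(\omega)$ and $c_m\to S_e(\omega)$. Both spectra are bounded and $S_e$ is bounded away from zero, so bounded convergence applies. Letting $\Omega\to\infty$ and using Eq. (A6),

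$$
\liminf\frac{W_{\rm impl}-W}{t}\ge\int_0^\infty\bigl(S_w-1-\ln S_e\bigr)\frac{d\omega}{2\pi}=\frac{\Gamma-\gamma}{2}-(1-\theta).
$$

Since $W/t\to1-\theta$, the lower bounds in Theorem 1(a) and (b) follow. ∎

## Appendix B: Entropy rate of the linear tape

We prove Eq. (11). Let $v_j$ be the voltage just after pulse $j$. Integrating Eq. (3) gives

$$
\begin{aligned}
\Delta_j&=(1-e^{-\delta})v_{j-1}+U_j',\\
v_j&=\bigl[1-\gamma(1-e^{-\delta})\bigr]v_{j-1}+U_j-gU_j'+\xi_j .
\end{aligned} \tag{B1}
$$

The Gaussian pairs $(U_j,U_j')$ come from $B$ and are independent for different $j$. Their variances are $1-e^{-2\delta}$ and $O(\delta^3)$. For small $\delta$ the recursion is stable, and its stationary variance tends to $(2+g\theta)/2\gamma=\theta$. The variance changes by $O(\delta)$ between pulses, so Eq. (4) gives $W/t\to1-\theta$.

By Eq. (10), the final tape coordinates for $1\le j<N$ are

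$$
\xi_j'=\xi_j-g(\Delta_j+\Delta_{j+1}),\qquad(\eta_j^\perp)'=\eta^\perp_j-g\Delta_{j+1}+2pg(\Delta_j+\Delta_{j+1}).
$$

For fixed $\delta$, the other four coordinates have variance $O(N^2)$ and add at most $O(\ln N)$ to the entropy.

Divide the displayed coordinates by their initial standard deviations. The resulting Gaussian sequence converges to a stationary one. Denote its spectral matrix, at phase $\omega\delta$ per step, by $I+E_\delta(\omega)$. Subadditivity of entropy over long blocks and the Kolmogorov–Szegő formula give

$$
\limsup_{N\to\infty}\frac1{2t}\ln\frac{\det\Sigma'}{\det\Sigma}\le\int_{-\pi/\delta}^{\pi/\delta}\ln\det(I+E_\delta)\frac{d\omega}{4\pi}. \tag{B2}
$$

By Eq. (B1), $I+E_\delta$ converges pointwise, as $\delta\to0$, to the spectral matrix $I+E_0$ of the pair $(\zeta_*/\sqrt{g\theta},\ \dot B_\perp-\mu v_*)$. Here $B_\perp$ is an independent Brownian motion and $\mu^2=g(1-4p)/(p\theta)$. The spectral matrix of $(\zeta_*/\sqrt{g\theta},v_*)$ has determinant $2/(\omega^2+\gamma^2)$. Hence

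$$
\det(I+E_0)=S_\zeta+\frac{2\mu^2}{\omega^2+\gamma^2}=\frac{\omega^2+\Gamma_p^2}{\omega^2+\gamma^2}. \tag{B3}
$$

It remains to exclude a contribution from high frequencies. In the stationary state,

$$
\langle\xi_j\Delta_j\rangle=0,\qquad\langle\xi_j\Delta_{j+1}\rangle\sim g\theta\delta^2,\qquad\langle\Delta_j\Delta_l\rangle\sim\theta\delta^2\quad(|j-l|\le1),
$$

and $\eta^\perp$ is independent of the voltage. The two normalized variances are therefore $1+2g\delta+o(\delta)$ and $1+\mu^2\theta\delta+o(\delta)$. Consequently,

$$
\int{\rm Tr}\,E_\delta\frac{d\omega}{2\pi}\longrightarrow2g+\mu^2\theta=\int{\rm Tr}\,E_0\frac{d\omega}{2\pi}.
$$

Apply Fatou's lemma to the nonnegative functions ${\rm Tr}\,E_\delta-\ln\det(I+E_\delta)$. The upper limit of the right side of Eq. (B2) is then at most $\int_{\mathbb R}\ln\det(I+E_0)\,d\omega/4\pi$. By Eq. (B3), this equals $(\Gamma_p-\gamma)/2$. ∎

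## Appendix C: Lower bound for arbitrary demons

Let $\mathcal S(s)$ be minus the logarithm of the density of $(z,v,\phi)$ at time $s$, evaluated at the current state. Pulses leave $\mathcal S$ unchanged.

A free step of length $\epsilon$ applies a linear map of determinant $e^{-\epsilon}$ and adds an independent Gaussian vector. The mean increase of $\mathcal S$ is the mutual information between this vector and the new state, minus $\epsilon$. Its voltage component has variance $1-e^{-2\epsilon}$. Estimating that component linearly from the new voltage shows that the mutual information is at least $(1-e^{-2\epsilon})/(2\langle v^2\rangle)$.

Sum over steps and let $\epsilon\to0$. Along a maximum power sequence, Eq. (4) gives $\int\langle v^2\rangle ds\le\theta t+o(t)$, so Jensen's inequality yields

$$
\langle\mathcal S(t)-\mathcal S(0)\rangle\ge\int_0^t\Bigl(\frac1{\langle v^2\rangle}-1\Bigr)ds\ge\Bigl(\frac1\theta-1\Bigr)t-o(t)=\dot I_c\,t-o(t).
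$$

Compare the final density with the product of the Gibbs density and two centered Gaussians having the second moments of $v(t)$ and $\phi(t)$. Nonnegativity of relative entropy gives

$$
\langle\mathcal S(t)-\mathcal S(0)\rangle\le W_{\rm impl}+\tfrac12\ln\bigl(\langle v(t)^2\rangle\langle\phi(t)^2\rangle\bigr)\le W_{\rm impl}+O(\ln t).
$$

This proves the lower bound in Theorem 1(c). ∎
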